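# Sharp Peak Bounds for Uncertainty Estimation in Robust Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimator-based safety filters feed an estimate of the model error back into the control input. If the error depends on the input, the estimate can amplify itself. We determine how large it can become for the diagonal-gain estimator of Daş, Wei and Burdick. The uncertainty is bounded by $\delta$ plus $\rho<1$ times the norm of the estimate, and its rate is unrestricted. For a given number of distinct gains, we find the worst-case peak exactly. For a given ratio $\kappa$ of largest to smallest gain, we find the worst case over all dimensions within universal constants. For $\rho>0$ it has order $\kappa^{\nu/2}$, where $\nu=(1-\sqrt{1-\rho^2})/(1+\sqrt{1-\rho^2})$. The peak is the exact worst-case clipping level at which a matched compensator can guarantee safety with vanishing margin. For fully actuated plants with a constant scalar input-gain error, the results also separate the two ways of using the estimate. Cancelling it costs $O(\sqrt{\ln\kappa})$ input, whereas placing it in a moving barrier constraint can cost a power of $\kappa$.

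## I. Introduction

Control barrier functions (CBFs) enforce safety through a constraint computed from a model [2]. Disturbance observers reduce the conservatism needed to cover errors in that model [3], [4]. Daş, Wei and Burdick [1] extend this approach to errors that depend on the control input. Their estimator has one gain per channel. Its output is either cancelled through the input (Method 1) or inserted into the CBF constraint (Method 2).

The guarantees in [1], and in the later journal paper [5], assume bounds on the lumped uncertainty and its rate. However, that uncertainty contains the input, and the input contains the estimate. The bounds are therefore properties of the closed loop, and they depend on the tuning. We ask: **how large can the estimate become in closed loop when the channel gains are unequal?**

Earlier work gives partial answers. Let $\kappa$ be the ratio of the largest gain to the smallest. Lemma 3 of [1], evaluated in the spectral norm, bounds the estimate by $\kappa^{3/2}$ times the uncertainty bound. The best such factor is a peak-to-peak gain, which by duality equals the largest path length of a quadratic gradient flow started on the unit sphere. Gupta, Balakrishnan and Ramdas [6] showed that this length has worst-case order $\min\{\sqrt n,\sqrt{\ln\kappa}\}$ in dimension $n$. Since this is unbounded, a peak-to-peak small-gain argument cannot cover all tunings and dimensions for any fixed nonzero input-gain error.

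After a change of variables, the closed loop is also a non-autonomous parabolic problem in the sense of Lions, whose energy estimate gives order $\sqrt\kappa$. Such estimates are known to improve by an amount that is not explicit [7], and the improvement can be arbitrarily small [8]. To our knowledge, the sharp peak exponent has not been determined in either setting.

We find this exponent, as well as the exact worst case for a given number of gains. We then show what the peak means for each of the two methods. The effect differs from classical high-gain peaking [9]: it is unchanged when all gains are multiplied by one factor.

Section II gives preliminaries and Section III states the problem. Section IV proves the peak bounds, and Section V applies them to the safety filters. Section VI evaluates the bounds, and Section VII concludes.

## II. Preliminaries

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. For $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)\succ0$, the *spread* is $\lambda_{\max}/\lambda_{\min}$. System data are locally bounded, measurable in time and locally Lipschitz in the other variables. Differential relations hold almost everywhere.

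### A. Control Barrier Functions

Consider the nominal model $\dot x=\hat f(x)+\hat g(x)u$ and the safe set $\mathcal C=\{x:h(x)\ge0\}$. Given a desired input $k_d$, a rate $\alpha>0$ and a margin $\epsilon\ge0$, the nominal safety filter is

$$
\tilde u=\arg\min_u\|u-k_d\|^2\quad\text{s.t.}\quad \nabla h\,(\hat f+\hat gu)\ge-\alpha h+\epsilon. \tag{1}
$$

If $h$ depends on time, $\partial_th$ is added to the left side of the constraint.

### B. Model Uncertainty

As in [5], we allow the uncertainty to depend on time:

$$
\dot x=\hat f(x)+\hat g(x)u+\Delta(t,x,u),\qquad \Delta=\Delta f(t,x)+\Delta g(t,x)u .
$$

The estimator of [1] is

$$
\hat\Delta=\Lambda x-\xi,\qquad \dot\xi=\Lambda(\hat f+\hat gu+\hat\Delta),\qquad \hat\Delta(0)=0 .
$$

Along a solution, write $z=\hat\Delta$ and $w=\Delta$. Then

$$
\dot z=\Lambda(w-z). \tag{2}
$$

Method 1 applies $u=\tilde u-Q(x)z$, where $Q$ is a left inverse of $\hat g$. Method 2 solves (1) with $\hat f+z$ in place of $\hat f$.

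## III. Problem Statement and Motivation

**Assumption 1.** There are $\delta>0$ and $\rho\in[0,1)$ such that $\|w\|\le\delta+\rho\|z\|$ along the closed loop.

For Method 1, this follows from two bounds that do not involve the estimator:

$$
\|\Delta(t,x,\tilde u)\|\le\delta,\qquad \|\Delta g\,Q\|\le\rho. \tag{3}
$$

Thus $\rho$ measures the relative input-gain error. The restriction $\rho<1$ is necessary, since otherwise the scalar choice $w=\delta+\rho z$ makes $z$ unbounded.

**Example 1.** Consider $\dot x=u+\Delta$ in $\mathbb R^3$ under Method 1. Take $\rho=1/2$, the relative gain error in the cruise control example of [1]. With equal gains, (2) gives $\|z\|\le2\delta$. With unequal gains, Lemma 3 of [1] gives

$$
\sup\|z\|\le\kappa^{3/2}\big(\delta+\tfrac12\sup\|z\|\big),
$$

which is vacuous once $\kappa\ge1.59$. We will see that the estimate is bounded for every tuning, but that speeding up two channels can more than double its worst-case peak.

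By homogeneity, it suffices to study $\delta=1$.

**Definition 1 (Peak gain).** A solution of (2) on a time interval is *admissible* if $\|w\|\le1+\rho\|z\|$. The *peak gain* $\Gamma(\Lambda,\rho)$ is the supremum of $\|z(t)\|$ over all times and all admissible solutions starting at $0$. We write $\Gamma^*(\kappa,\rho)$ for its supremum over all dimensions and all $\Lambda$ of spread at most $\kappa$.

Assumption 1 gives $\|\hat\Delta\|\le\delta\Gamma$ and $\|\Delta\|\le\delta(1+\rho\Gamma)$. Rescaling time shows that $\Gamma(s\Lambda,\rho)=\Gamma(\Lambda,\rho)$ for $s>0$. Our problem is to determine these gains.

## IV. Peak of the Uncertainty Estimator

Throughout, let

$$
R=\frac1{1-\rho},\qquad q=\frac{\rho}{1+\sqrt{1-\rho^2}},\qquad \nu=q^2,\qquad \Phi(\kappa)=\int_1^\kappa\lambda^{\nu-1}\,d\lambda .
$$

Then $\rho=2q/(1+q^2)$ and $R=(1+q^2)/(1-q)^2$.

**Lemma 1.** Every $p$ with $\|p\|<R$ can be joined to $0$, in either direction, by an admissible solution on the segment $[0,p]$.

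*Proof.* Let $z=\phi(t)p$ with $0\le\phi\le1$. Then $w=\phi p+\dot\phi\Lambda^{-1}p$. This is admissible whenever $|\dot\phi|\,\|\Lambda^{-1}p\|\le1-(1-\rho)\|p\|$. ∎

The first bound depends only on how many different gains are used.

**Theorem 1.** Let $R_0=0$, and let $R_j$ be the positive root of

$$
R_j^2=R_{j-1}^2+(1+\rho R_j)^2 .
$$

If $\Lambda$ has $\ell$ distinct diagonal entries, then $\Gamma(\Lambda,\rho)\le R_\ell$. The supremum of $\Gamma(\Lambda,\rho)$ over positive diagonal $\ell\times\ell$ matrices equals $R_\ell$.

*Proof.* Put $r_j=1+\rho R_j$. Then $R_j^2=\sum_{i\le j}r_i^2$, and $r_j$ is the fixed point of the contraction $r\mapsto1+\rho\sqrt{R_{j-1}^2+r^2}$.

Group the channels into blocks $z_1,\dots,z_\ell$ with gains $\lambda_1<\dots<\lambda_\ell$. Suppose that $\|z_i\|\le r_i$ at all times for $i<j$. Let $\zeta=(z_j,\dots,z_\ell)$ and

$$
V=\sum_{i\ge j}\frac{\lambda_j}{\lambda_i}\|z_i\|^2\le\|\zeta\|^2 .
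$$

By (2),

$$
\dot V\le2\lambda_j\|\zeta\|\Big(1+\rho\sqrt{R_{j-1}^2+\|\zeta\|^2}-\|\zeta\|\Big).
$$

The right side is nonpositive when $V\ge r_j^2$. Since $V(0)=0$, we get $\|z_j\|^2\le V\le r_j^2$. Induction proves the upper bound.

For sharpness, suppose that $j-1$ channels reach a point $p$ at time $t_0$, with $\|p\|$ close to $R_{j-1}$. Add a channel that rests at zero until $t_0$, and then apply $w=(0,\dots,0,1+\rho\|z\|)$. Use the time $s=\lambda_j(t-t_0)$ and let $\lambda_j\to\infty$. On compact $s$-intervals the old channels converge to the constant $p$, and the new one converges to the solution of

$$
\frac{dz_j}{ds}=1+\rho\sqrt{\|p\|^2+z_j^2}-z_j .
$$

This solution tends to the unique equilibrium, which tends to $r_j$ as $\|p\|\to R_{j-1}$. Hence $j$ channels reach norms arbitrarily close to $R_j$. ∎

The case $j=1$ of the proof gives the energy estimate

$$
z^T\Lambda^{-1}z\le R^2/\lambda_{\min}, \tag{4}
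$$

which implies $\Gamma^*\le R\sqrt\kappa$. To obtain the true exponent, we use a family of quadratic functions, one for each time scale $\tau>0$. Put $\omega_i=(1+\tau\lambda_i)^{-1}$ and

$$
F=\sum_i\omega_iz_i^2,\qquad G=-\tau\partial_\tau F=\sum_i\omega_i(1-\omega_i)z_i^2,\qquad Y=\Big(\sum_i(1-\omega_i)^2z_i^2\Big)^{1/2}.
$$

Up to normalization, $F$ is the squared quadratic $K$-functional of interpolation theory [10]. We have $\|z\|^2=F+G+Y^2$. Since $\tau\lambda_i\omega_i=1-\omega_i$, the Cauchy–Schwarz inequality gives

$$
\tfrac\tau2\,\partial_tF=\sum_i(1-\omega_i)z_i(w_i-z_i)\le Y(1+\rho\|z\|)-(Y^2+G) \tag{5}
$$

along admissible solutions.

**Lemma 2.** Let $c=(1-q)R/2$. If $q\sqrt F+c\le\sqrt G\le\sqrt F$, then the right side of (5) is nonpositive.

*Proof.* Put $s=\sqrt{G/F}\in(q,1]$ and $\rho_s=2s/(1+s^2)$. Substituting $\|z\|^2=Y^2+G(1+s^2)/s^2$ gives

$$
(Y^2+G)^2-\rho_s^2Y^2\|z\|^2=\Big(\frac{1-s^2}{1+s^2}Y^2-G\Big)^2\ge0 .
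$$

Also $2Y\sqrt G\le Y^2+G$. Therefore

$$
Y(1+\rho\|z\|)\le\Big(\frac1{2\sqrt G}+\frac\rho{\rho_s}\Big)(Y^2+G).
$$

The first factor is at most one, because

$$
1-\frac\rho{\rho_s}=\frac{s-q}{s}\cdot\frac{1-qs}{1+q^2}\ge\frac c{\sqrt G}\cdot\frac{1-q}{1+q^2}=\frac1{2\sqrt G}.\qquad∎
$$

**Theorem 2.** For all $\rho\in[0,1)$ and $\kappa\ge1$,

$$
\frac1{24}\,\frac{\sqrt{1+\Phi(\kappa)}}{1-\rho}\;\le\;\Gamma^*(\kappa,\rho)\;\le\;2\,\frac{\sqrt{1+\Phi(\kappa)}}{1-\rho}. \tag{6}
$$

In particular, for fixed $\rho\in(0,1)$ and $\kappa\to\infty$,

$$
\Gamma^*(\kappa,\rho)=\Theta(\kappa^{\nu/2}),\qquad \nu=\frac{1-\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}} .
$$

For $\rho=0$,

$$
\tfrac14\ln\kappa\le\Gamma^*(\kappa,0)^2\le1+\tfrac14\ln\kappa. \tag{7}
$$

*Proof.* Rescale time so that the gains lie in $[1,\kappa]$.

*Step 1: a maximum principle in $\tau$.* Let $\beta(\sigma)$ solve

$$
\beta'=(q\sqrt\beta+c)^2,\qquad\beta(0)=R^2,
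$$

and set $B(\tau)=\beta(-\ln\tau)$ on $(0,1]$. Since $B\ge R^2$, we have $q\sqrt B+c\le\sqrt B$. For an admissible solution starting at $0$, define

$$
m(t)=\sup_{0<\tau\le1}\frac{F(\tau,t)}{B(\tau)} .
$$

This function is locally Lipschitz, and $m(0)=0$.

Suppose that $m(t)>1$. The ratio tends to $0$ as $\tau\to0$, and it is at most $1$ at $\tau=1$ by (4). Hence it has an interior maximizer $\tau^*$. At that point,

$$
F=mB,\qquad G=-m\tau^*B'=m(q\sqrt B+c)^2 .
$$

Thus $q\sqrt F+c\le\sqrt G\le\sqrt F$, and Lemma 2 applies. Wherever $m$ and $z$ are differentiable, $\dot m=\partial_tF(\tau^*,t)/B(\tau^*)$, because $F(\tau^*,\cdot)/B(\tau^*)$ touches $m$ from below at $t$. So $\dot m\le0$ almost everywhere on $\{m>1\}$, and hence $F\le B$ at all times.

*Step 2: the upper bound in (6).* Let $\psi=q\sqrt\beta+c$. Differentiation gives $(2\ln\psi+2c/\psi)'=\nu$, and $\psi(0)=(1+q)R/2$. Hence

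$$
\beta'=\psi^2\le\psi^2e^{2c/\psi}=\frac{R^2}4(1+q)^2e^{2(1-q)/(1+q)}e^{\nu\sigma}\le2R^2e^{\nu\sigma}.
$$

The last step holds because $(1+q)^2e^{2(1-q)/(1+q)}$ decreases on $[0,1]$ from $e^2<8$. Integration gives $B(1/K)\le R^2(1+2\Phi(K))$ for every $K\ge1$. Therefore

$$
\sum_{\lambda_i\le K}z_i^2\le2F(1/K,t)\le4R^2(1+\Phi(K)). \tag{8}
$$

Take $K=\kappa$.

*Step 3: the upper bound in (7).* Let $\rho=0$. Repeat Step 1 on $\tau\in[0,\infty)$ with

$$
B(\tau)=\int_\tau^\infty\max_{1\le\lambda\le\kappa}\frac{\lambda}{(1+s\lambda)^2}\,ds .
$$

Splitting the integral at $1/\kappa$ and $1$ gives $B(0)=\frac12+\frac14\ln\kappa+\frac12$. As $\tau\to\infty$, $F/B\to z^T\Lambda^{-1}z\le1$. So if $m>1$, there is a finite maximizer $\tau^*$.

If $\tau^*>0$, then $Y^2=\tau^*\lambda G$ for some $\lambda\in[1,\kappa]$, and $G=-m\tau^*B'\ge\tau^*\lambda/(1+\tau^*\lambda)^2$. These imply $Y\le Y^2+G$, so $\partial_tF\le0$ by (5).

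If $\tau^*=0$, the one-sided derivative in $\tau$ gives $z^T\Lambda z\ge m\kappa$. Then $\|\Lambda z\|^2\le\kappa z^T\Lambda z\le(z^T\Lambda z)^2$, so $\frac12\partial_tF\le\|\Lambda z\|-z^T\Lambda z\le0$.

Thus $m\le1$, and $\|z\|^2=F(0,t)\le B(0)$.

*Step 4: a self-similar solution.* For the lower bounds, we first allow a continuum of channels, with

$$
\|z\|^2=\int_1^\kappa z_\lambda^2\,\lambda^{\nu-1}d\lambda .
$$

Step 6 returns to finite dimension. Put $b=(1-\nu)/2\in(0,\frac12]$, so that $\rho=q/(1-b)$, and define

$$
Z(s)=(1+s)e^{-bs},\qquad W(s)=\frac{se^{-bs}}{1-b},\qquad J(s)=\frac{(1+s)e^{-2bs}}{(1-b)^2}.
$$

Direct differentiation gives

$$
W=Z-\frac{Z'}{1-b},\qquad \nu J+sJ'=\rho^2Z^2-W^2 .
$$

Let $\tau(t)\ge0$ decrease at rate $1/(1-b)$. By the first identity, $z_\lambda=AZ(\lambda\tau)$ and $w_\lambda=AW(\lambda\tau)$ solve (2) for any constant $A$. By the second,

$$
\|w\|^2-\rho^2\|z\|^2=A^2\big(J(\tau)-\kappa^\nu J(\kappa\tau)\big)\le\frac{A^2}{2b(1-b)^2}, \tag{9}
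$$

where we used $2b(1+s)\le e^{2bs}$.

With $A^2=2b(1-b)^2$, the solution is admissible. Start it at a large $\tau$, where its norm is below $R$, and stop at $\tau=0$. Its final squared norm is

$$
\tfrac14(1-\nu)(1+\nu)^2\,\Phi(\kappa). \tag{10}
$$

For $\rho=0$ this is $\frac14\ln\kappa$. If $\nu\le1/4$, then $R\le5$, and (10) is at least $\Phi/4\ge R^2\Phi/100$.

*Step 5: the case $\nu>1/4$.* Take $A=2b$ and add one channel of gain $1$, with

$$
z_0=\frac{e^{b\tau}}q,\qquad w_0=\frac{\nu z_0}{1-b}.
$$

This pair solves (2), and $\rho^2z_0^2-w_0^2\ge2b/(1-b)^2$. By (9), the enlarged solution satisfies $\|w\|\le\rho\|z\|$. Every multiple of it is therefore admissible.

At $\tau=1/(2b)$, its squared norm is at most

$$
\frac e\nu+\int_1^\infty(1+\lambda)^2e^{-\lambda}d\lambda\le4e+\frac{10}e<15 .
$$

At $\tau=1/(2b\kappa)$, we have $z_0\ge1$ and $z_\lambda\ge e^{-1/2}\lambda/\kappa$. Its squared norm is then at least

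$$
1+\frac{\kappa^\nu-\kappa^{-2}}{e(2+\nu)}\ge\frac{\kappa^\nu}9 .
$$

Scale the solution to have initial norm $R$. Since $1+\Phi\le\kappa^\nu/\nu\le4\kappa^\nu$, its final squared norm is at least $R^2(1+\Phi)/540$.

*Step 6: finitely many channels.* Multiply either solution by $\theta\in(0,1)$. Then $\|w\|\le\theta+\rho\|z\|$, and the initial norm is below $R$. Partition $[1,\kappa]$ into intervals $I_i$ and choose $\lambda_i\in I_i$. Replace the continuum by the channels

$$
z_i=\Big(\int_{I_i}\lambda^{\nu-1}d\lambda\Big)^{1/2}z_{\lambda_i},
$$

and do the same for $w$. Equation (2) still holds exactly. As the mesh tends to zero, both norms converge uniformly on the compact time interval. A fine partition therefore gives an admissible solution, and Lemma 1 joins $0$ to its initial point.

Letting $\theta\to1$ proves the lower bound in (7), and the one in (6) for $\nu>1/4$. For $\nu\le1/4$, Lemma 1 also gives $\Gamma^*\ge R$, so

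$$
(\Gamma^*)^2\ge R^2\max\{1,\Phi/100\}\ge R^2(1+\Phi)/101 .\qquad∎
$$

**Remark 1.** The extremal solutions form a cascade. Slow channels hold a stale estimate, which acts through the gain error as a new disturbance. That disturbance charges faster channels before the slow ones decay. By Theorem 1, unbounded growth requires more and more distinct gains.

## V. Main Results for the Safety Filters

### A. Method 1

Suppose that only a limited part of the actuator range is reserved for compensation:

$$
u=\tilde u-Q(x)\operatorname{sat}_U(z),\qquad \operatorname{sat}_U(z)=z\min\{1,U/\|z\|\},\qquad U>0. \tag{11}
$$

**Assumption 2.** The range of $\hat g$ is a fixed coordinate subspace that contains $\Delta$. The function $h$ is time-invariant and $L_1$-Lipschitz, with $L_2$-Lipschitz gradient. On $\mathcal C$, problem (1) is feasible, the bounds (3) hold with $\rho<1$, and $\|\hat f+\hat g\tilde u\|\le v$.

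Since $\Lambda$ is diagonal, $z$ remains in that subspace, and $\hat gQz=z$. The next theorem shows that $\delta\Gamma$ is the exact worst-case threshold for $U$. Part (a) evaluates the barrier on an observer state, an idea used in [11].

**Theorem 3.** Consider the controller (11).

(a) Let Assumption 2 hold, and put $r=\delta R/\lambda_{\min}$. Suppose that

$$
U\ge\delta\,\Gamma(\Lambda,\rho),\qquad \epsilon\ge(2\alpha L_1+L_2v)r,\qquad h(x(0))>L_1r .
$$

Then the estimate is never clipped, and $x(t)\in\mathcal C$ for all $t\ge0$.

(b) Let $\hat f=0$, $\hat g=I$, $k_d=0$ and $h(x)=-a^Tx$, where $a=(1,\dots,1)^T/\sqrt n$. If $U<\delta\,\Gamma(\Lambda,\rho)$, there is $\epsilon_0>0$ with the following property. For all $\epsilon\in[0,\epsilon_0)$, $\alpha>0$ and $s>0$, some uncertainty satisfying Assumption 2 drives the loop with gain $s\Lambda$ out of $\mathcal C$ from every initial state.

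*Proof.* (a) While $x\in\mathcal C$, Assumption 1 holds, so $\|z\|\le U$. Let $y=x-\Lambda^{-1}z$. Then $y(0)=x(0)$, and (4) gives $\|x-y\|\le r$. Moreover,

$$
\dot y=\hat f(x)+\hat g(x)u+z=\hat f(x)+\hat g(x)\tilde u .
$$

The constraint in (1) yields

$$
\frac d{dt}h(y)\ge-\alpha h(x)+\epsilon-L_2vr\ge-\alpha\big(h(y)-L_1r\big).
$$

Hence $h(y)>L_1r$ and $h(x)>0$, so there is no first exit time. The bounds on $\dot y$ and $z$ exclude finite escape.

(b) Choose a solution of (2) from $0$ that satisfies Assumption 1 and whose norm exceeds $U$. Replace each $w_i$ by $|w_i|$. The new $z_i$ dominates the old $|z_i|$, so both properties persist and $z\ge0$ componentwise.

Multiply this solution by $\theta<1$ close to one, so that its norm still exceeds $U$. Stop it when the norm first reaches $U+\eta$, where $\eta>0$ is small and $\rho\eta\le(1-\theta)\delta$. With $\bar z=\operatorname{sat}_U(z)$, we then have

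$$
\|w\|\le\delta+\rho\|\bar z\|. \tag{12}
$$

Next apply $w=0$ until $\|z\|<\min\{U,\delta\}$, and return to $0$ by Lemma 1. Extend the result periodically, with period $T$. Inequality (12) holds throughout. Since $z\ge0$ and clipping occurs on a time interval,

$$
\epsilon_0:=\frac1T\int_0^Ta^T(z-\bar z)\,dt>0 .
$$

Define

$$
d=\frac{\delta w}{\delta+\rho\|\bar z\|},\qquad E=-\frac{(w-d)\bar z^T}{\|\bar z\|^2},
$$

with $E=0$ where $\bar z=0$. By (12), $\|d\|\le\delta$, $\|E\|\le\rho$ and $w=d-E\bar z$. The uncertainty

$$
\Delta(t,x,u)=d(st)+E(st)\big(u-\tilde u(x)\big)
$$

thus satisfies (3). By uniqueness, the estimator with gain $s\Lambda$ outputs $z(st)$.

Here $\tilde u=-a\max\{0,\epsilon-\alpha h(x)\}$. Put $y=x-(s\Lambda)^{-1}z(st)$. While $x\in\mathcal C$,

$$
\frac d{dt}h(y)\le\epsilon-a^T(z-\bar z)(st).
$$

At the end of each period, $y=x$. So $h$ falls by at least $(\epsilon_0-\epsilon)T/s$ per period, and the state leaves $\mathcal C$. ∎

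At or above the threshold, scaling the gains by $s$ makes a margin $O(1/s)$ sufficient. Below it, a positive margin is required at every scale.

### B. Method 2

Now let the plant be fully actuated, with a constant scalar gain error such as a wrong mass:

$$
\hat g=I,\qquad \Delta g=(\mu-1)I,\qquad \mu>0. \tag{13}
$$

With any number of compatible barrier constraints, Method 2 has the form

$$
u=\arg\min\{\|u-k_d\|^2:u+z\in S(t,x)\}, \tag{14}
$$

where $S$ is nonempty, closed and convex. Its value at $z=0$ is $\tilde u$. Although $\mu$ is constant, the projection makes the effective gain error vary with the constraint normal.

**Theorem 4.** Assume (13) and $\|\Delta(t,x,\tilde u)\|\le\delta$. Let $\Lambda$ have spread $\kappa$, and put $\rho_\mu=|\mu-1|/(\mu+1)$.

(a) Under Method 1 without clipping,

$$
\|u-\tilde u\|=\|z\|\le\frac\delta\mu\,\Gamma(\Lambda,0)\le\frac\delta\mu\sqrt{1+\tfrac14\ln\kappa}.
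$$

(b) Under Method 2,

$$
\|u-\tilde u\|\le\|z\|\le\frac{2\delta}{1+\mu}\,\Gamma(\Lambda,\rho_\mu). \tag{15}
$$

For $n\ge2$, the right side is the exact supremum of both $\|z\|$ and $\|u-\tilde u\|$. This remains true when $\hat f=0$, $k_d=0$ and the safe set is one smoothly moving half-space.

Consequently, for fixed $\mu\ne1$, the worst-case correction of Method 2 over all dimensions has order

$$
\delta\,\kappa^{\frac12\left(\frac{\sqrt\mu-1}{\sqrt\mu+1}\right)^2}.
$$

*Proof.* Write $d=\Delta(t,x,\tilde u)$, so that $w=d+(\mu-1)(u-\tilde u)$. Under Method 1, (2) becomes $\dot z=\mu\Lambda(d/\mu-z)$. This proves (a).

For (b), let $\Pi$ be the projection onto $S$, and put $p=\Pi(k_d+z)-\Pi(k_d)$. Convex projections satisfy $\|p\|^2\le p^Tz$. Hence $\zeta=2p-z$ has $\|\zeta\|\le\|z\|$, and $u-\tilde u=p-z=(\zeta-z)/2$. Equation (2) becomes

$$
\dot z=\frac{1+\mu}2\,\Lambda\Big(\frac{2d}{1+\mu}+\frac{\mu-1}{\mu+1}\,\zeta-z\Big). \tag{16}
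$$

Definition 1 and the scale invariance of $\Gamma$ give (15).

For sharpness, take $k_d=0$ and the constraint $a(t)^T(u+z)\ge0$, with $\|a\|=1$. Then

$$
\tilde u=0,\qquad u=-a\min\{0,a^Tz\},\qquad \zeta=z+2u .
$$

As $a$ varies, $\zeta$ covers the sphere of radius $\|z\|$. Indeed, a point $\zeta\ne z$ of that sphere is obtained from $a=(\zeta-z)/\|\zeta-z\|$.

Regard (16) as a control system with controls $\|d\|\le\delta$ and $\|a\|=1$. The convex hull of its velocity set is obtained by allowing all $\|\zeta\|\le\|z\|$. The convexified system therefore has peak exactly equal to the right side of (15).

We use the Filippov–Ważewski theorem [12]: for a continuous system that is uniformly Lipschitz in the state and has a compact control set, trajectories from a given point are uniformly dense, on compact time intervals, in those of the convexified system. So measurable controls bring $\|z(T)\|$ arbitrarily close to the peak.

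Since the sphere is connected, these controls can be approximated in $L^1$ by smooth ones with any prescribed value of $a(T)$. Grönwall's inequality gives convergence of the trajectories. Prescribing $a(T)$ opposite to the target value of $z(T)$ makes $\|u(T)\|$ approach the peak as well.

It remains to obtain this constraint from a barrier. Along the constructed solution, let

$$
\dot x^\circ=\mu u+d,\qquad \dot\eta=a^T\dot x^\circ-\alpha\eta+\epsilon,
$$

with $\eta(0)$ large enough that $\eta>0$ on $[0,T]$. Define

$$
h(t,x)=a(t)^T(x-x^\circ(t))+\eta(t),\qquad \Delta=d(t)+(\mu-1)\big(u-\tilde u(t,x)\big).
$$

The function $h$ is continuously differentiable. At $x=x^\circ(t)$ we have $\partial_th=-\alpha h+\epsilon$, so the Method 2 constraint is exactly $a^T(u+z)\ge0$. Thus $(x^\circ,z)$ is a closed-loop solution.

Finally, $\rho=\rho_\mu$ gives $q=|\sqrt\mu-1|/(\sqrt\mu+1)$, and Theorem 2 gives the stated order. ∎

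### C. Discussion

For the same state and estimate, Method 2 never makes a larger correction than Method 1. In closed loop, Theorem 4 shows that its worst-case correction can be larger by an unbounded factor.

Equal gains minimize the peak gain, since Lemma 1 and Theorem 1 give $\Gamma(\Lambda,\rho)\ge R=\Gamma(I,\rho)$. If sensor noise forces different bandwidths, grouping them into a few common values caps the peak, however far apart those values are.

The lower bounds use uncertainties or constraints that change quickly. If a closed-loop rate bound $\|\dot w\|\le\delta_L$ is also known, (8) gives a further estimate. Split the channels at gain $K\lambda_{\min}$, with $K\ge1$. The slow part is bounded by (8). On the fast part, $\|w-z\|\le\delta+\delta_L/(K\lambda_{\min})$ by (2). Together with Assumption 1, these give

$$
(1-\rho)\|z\|\le2\delta R\sqrt{1+\Phi(K)}+2\delta+\frac{\delta_L}{K\lambda_{\min}} .
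$$

For fixed $\rho>0$ and $D=\delta_L/(\delta\lambda_{\min})\ge1$, choosing $K=D^{2/(2+\nu)}$ yields $\|z\|=O(\delta D^{\nu/(2+\nu)})$ for every spread. We do not claim that this last bound is sharp.

## VI. Numerical Examples

The following values are evaluations of the formulas above. Each entry is the exact worst-case peak of the estimate, divided by $\delta$, over all tunings with the stated number of distinct gains.

| Setting | One gain | Two gains | Three gains |
|---|---|---|---|
| No input dependence, $\rho=0$ | 1 | 1.41 | 1.73 |
| Example 1, $\rho=1/2$ | 2 | 3.33 | 4.74 |
| Constant $\mu=1/3$, Method 1 | 3 | 4.24 | 5.20 |
| Constant $\mu=1/3$, Method 2 | 3 | 5 | 7.11 |

In Example 1, a clipping level of $4.75\delta$ thus meets the threshold of Theorem 3 for every tuning, whereas $4.7\delta$ does not.

For $\rho=0$ and $\kappa=100$, (7) bounds the peak by $1.47\delta$ in every dimension, compared with $1000\delta$ from [1]. For $\rho=0.6$, $0.8$ and $0.96$, the exponent $\nu/2$ equals $1/18$, $1/8$ and $9/32$. The energy estimate gives $1/2$ in each case.

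## VII. Conclusions and Future Work

We determined the worst-case closed-loop peak of a diagonal-gain uncertainty estimator under input-dependent uncertainty of unrestricted rate. The result is exact in the number of distinct gains, and sharp up to universal constants in their spread. This peak sets the clipping threshold of Method 1. Under a constant scalar gain error and full actuation, it also gives the worst-case correction of Method 2.

We have not determined the worst case when the dimension and the spread are both fixed, or the smallest safe margin below the clipping threshold. Extending the analysis to nonsymmetric gain matrices and measurement noise is also left open.

## References

[1] E. Daş, S. X. Wei, and J. W. Burdick, "Robust control barrier functions with uncertainty estimation," arXiv:2304.08538, 2023.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

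[3] A. Alan, T. G. Molnar, E. Daş, A. D. Ames, and G. Orosz, "Disturbance observers for robust safety-critical control with control barrier functions," arXiv:2209.08123, 2022.

[4] Y. Wang and X. Xu, "Disturbance observer-based robust control barrier functions," arXiv:2203.12855, 2022.

[5] E. Daş and J. W. Burdick, "Robust control barrier functions using uncertainty estimation with application to mobile robots," *IEEE Trans. Autom. Control*, 2025; arXiv:2401.01881.

[6] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *J. Mach. Learn. Res.*, vol. 22, 2021.

[7] K. Disser, A. F. M. ter Elst, and J. Rehberg, "On maximal parabolic regularity for non-autonomous parabolic operators," *J. Differential Equations*, vol. 262, 2017.

[8] S. Bechtel, C. Mooney, and M. Veraar, "Counterexamples to maximal regularity for operators in divergence form," arXiv:2401.05550, 2024.

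[9] H. J. Sussmann and P. V. Kokotović, "The peaking phenomenon and the global stabilization of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[10] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*. Springer, 1976.

[11] D. R. Agrawal and D. Panagou, "Safe and robust observer-controller synthesis using control barrier functions," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[12] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.
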